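# Local Minima of Fourier Expansions: Easy to Find, Hard to Recognize

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous local search solves hybrid Boolean formulas by minimizing the sum of the Fourier expansions of their clauses over the cube $[-1,1]^n$. Its general guarantees concern approximate critical points, which need not be local minima. We ask how hard it is to find an exact local minimum, and how hard it is to recognize one.

For $n$ variables and $m$ clauses, a local minimum can be found with $O(mn)$ gradient evaluations. For symmetric clauses it can be found in deterministic polynomial time. Recognition depends on the type of constraint. For `CNF`, `XOR` or `NAE` clauses of any length it takes time $n^{\log_2 m}$, up to polynomial factors. This exponent, including its leading constant, is optimal under the Strong Exponential Time Hypothesis. With cardinality constraints, recognition is coNP-complete. These results extend to a trichotomy for all languages of symmetric constraints, determined by the number of constraints of each length.

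## 1 Introduction

Formulas arising in applications often combine disjunctions (`CNF`) with parity (`XOR`), not-all-equal (`NAE`) and cardinality (`CARD`) constraints. The solver `FourierSAT` of Kyrillidis, Shrivastava, Vardi and Zhang [1] replaces each clause by its multilinear polynomial and runs projected gradient descent (PGD) on the sum.

They prove that PGD reaches an approximate critical point, and they give first- and second-order tests for local minimality. When both tests are inconclusive, their subroutine `useHessian` returns `Unknown` and the solver restarts. Christopher and Gretton [2] report that saddles and plateaus do stall solvers of this kind. Karalias et al. [3] give sufficient conditions for reaching a solution, and study formula transformations that reshape the landscape. These works do not determine whether the `Unknown` case can be decided, or whether it can be avoided.

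General results are discouraging. For a quadratic function on a polytope, it is NP-hard both to recognize a local minimum [4] and to find one, even with small coefficients [5]. The positive results closest to ours concern low degree. They cover unconstrained cubics [6], and recognition for quadratics that are concave along edges [7], which include multilinear quadratics on the cube. Liang and Wu [8] treat multilinear polynomials of any degree, but only after a generic perturbation, which removes the ties that cause the difficulty.

**Contributions.** We answer both questions for clauses of unbounded length.

First, the `Unknown` case can always be avoided. A continuous version of the sideway moves of discrete local search yields, within $n$ moves, either an improvement or a local minimum (Theorem 2).

Second, we determine the cost of deciding it (Theorems 3 and 4). The main point is an upper bound. A long clause has exponentially many Taylor coefficients, and a descent direction may first appear in the $n$-th derivative. We show that for `CNF`, `XOR` and `NAE`, such a direction can still be specified by one clause and $O(\log m)$ further variables.

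| Clauses | Finding | Recognizing |
|---|---|---|
| bounded length | polynomial | polynomial |
| `CNF`, or `XOR`, or `NAE` | polynomial | $n^{\log_2 m}$, tight under SETH |
| `CARD` | polynomial | coNP-complete |

## 2 Notations and Preliminaries

### Formulas and Clauses

As in [1], $-1$ stands for `True` and $+1$ for `False`. A *symmetric clause* consists of $k$ literals on distinct variables and a binary *word* $w_0\dots w_k$. When exactly $j$ literals are true, the clause is violated if and only if $w_j=1$. For example, `CNF` has words $10\dots0$ and `XOR` has alternating words. Clauses are symmetric unless stated otherwise.

A formula has $n$ variables and $m$ clauses, with repetitions allowed. In a *weighted* formula, each clause also has a positive integer weight written in binary.

### The Objective Function

Let $V$ be the multilinear polynomial whose value at each Boolean point is the number, or total weight, of violated clauses. The objective of [1] is $2V$ minus a constant, so we work with $V$. Up to a constant, every integer multilinear polynomial with $m$ monomials is the objective of a weighted `XOR` formula with at most $m$ clauses.

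Local minima are taken relative to $[-1,1]^n$ and need not be strict. The problem `LocalMin` asks whether a given rational point is a local minimum for a given formula. We write $N$ for the input length, and $\log$ has base 2.

We use two standard hypotheses [9], in which $\nu$ is the number of variables. ETH says that 3-SAT cannot be solved in time $2^{o(\nu)}$. SETH says that there is no $\varepsilon>0$ such that $k$-SAT can be solved in time $O(2^{(1-\varepsilon)\nu})$ for every $k$.

Lemma 1 is a special case of known identity tests [10]. Its proof, like all proofs omitted from the main text, is in the Appendix.

**Lemma 1 (Zero Testing).** *Given a weighted formula, fix some variables to rational values in $[-1,1]$. One can decide in polynomial time whether $V$ becomes constant, and whether $\partial_iV$ becomes identically zero.*

## 3 A Reduction from Local Minimality to Flat Faces

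For $a\in[-1,1]^n$, let $I=\{i: a_i=\pm1\}$ and $J=[n]\setminus I$. For $T\subseteq I$, let $\Phi_a(T)$ be the face through $a$ whose free coordinates are $J\cup T$. Let $a^T$ be $a$ with the coordinates in $T$ negated.

**Definition 1 (Exit).** A set $T\subseteq I$ is *flat* if $V$ is constant on $\Phi_a(T)$. An *exit* of $a$ is an inclusion-minimal set that is not flat. It is *uphill* if $V(a^T)>V(a)$.

Thus $a$ is *feasible* in the sense of [1] exactly when $\emptyset$ is flat. The following criterion makes exact, for multilinear polynomials, the familiar principle that minimal monomials govern local behavior.

**Theorem 1 (Criterion).** *A point is a local minimum if and only if all its exits are uphill.*

*Proof.* Put $y_i=(1-a_ix_i)/2\in[0,1]$ for $i\in I$, and $y^T=\prod_{i\in T}y_i$. Expand
$$V(x)-V(a)=\sum_{R\subseteq I}g_R(x_J)\,y^R$$
with $g_R$ multilinear. A set $T$ is flat if and only if $g_R\equiv0$ for all $R\subseteq T$. Hence the exits are the minimal sets $T$ with $g_T\not\equiv0$. For an exit $T$,
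$$V(x)-V(a)=g_T(x_J)\,y^T\quad\text{on }\Phi_a(T),\tag{1}$$
so $T$ is uphill if and only if $g_T(a_J)>0$.

- "$\Rightarrow$": Suppose an exit has $g_T(a_J)\le0$. On any box centered at $a_J$, the polynomial $g_T$ has mean $g_T(a_J)$ and is not identically zero. So it takes a negative value there. Giving $y_i$ a small positive value for each $i\in T$, we obtain from (1) lower points arbitrarily near $a$.
- "$\Leftarrow$": Assign each $R$ with $g_R\not\equiv0$ to one exit contained in it. Grouping terms gives
$$V(x)-V(a)=\sum_{T\text{ exit}}y^T\big(g_T(x_J)+O(\|y\|)\big).$$
Every bracket is positive near $a$. ∎

It follows that `LocalMin` is in coNP. A witness is an exit $T$ that is not uphill, and we verify it by applying Lemma 1 to $T$ and to each $T\setminus\{i\}$.

**Example 1.** Given a graph and $k\ge3$, take the clause $\neg x_u\vee\neg x_v$ for each edge, and one constraint requiring at least $k$ true variables. Up to negating variables, this is the vertex cover encoding used as a benchmark in [1].

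At the all-`False` point, the flat sets are the independent sets of size less than $k$. The exits are the edges, which are uphill, and the independent $k$-sets, which are not. So the point is a local minimum exactly when the graph has no independent $k$-set.

## 4 A Gradient-Based Algorithm for Finding Exact Local Minima

Example 1 shows that an algorithm cannot afford to classify every point it visits. We instead move to a point that is easy to classify.

**Definition 2 (Certified Point).** A point $a$ is *certified* if it is feasible and $a_i\,\partial_iV(a)<0$ for all $i\in I$.

This is the first-order test of [1, Proposition 5]. The exits of a certified point are uphill singletons, so it is a local minimum.

> **Algorithm 1.** Input: any $x\in[-1,1]^n$, for instance the output of PGD.
>
> 1. *Round.* For $i=1,\dots,n$, set $x_i=-1$ if $\partial_iV(x)>0$, and $x_i=1$ otherwise.
> 2. *Move sideways.* While some $i$ has $x_i=\pm1$ and $\partial_iV(x)=0$, take the least such $i$ and redraw $x_i$ uniformly from $(-1,1)$.
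> 3. *Improve.* If some $i$ has $x_i=\pm1$ and $x_i\,\partial_iV(x)>0$, negate $x_i$ and go to Step 1. Otherwise return $x$.

Step 1 is the usual method of conditional expectations.

**Theorem 2 (Finding).** *For an unweighted formula with arbitrary Boolean clauses, Algorithm 1 never increases $V$ and stops within $(m+1)(2n+1)$ gradient evaluations. Its output is certified with probability one. For symmetric clauses, a certified point no worse than a given rational input can be computed in deterministic polynomial time.*

*Proof.* Since $V$ is affine in each variable, Step 1 does not increase it, Step 2 preserves it, and a negation in Step 3 strictly decreases it. After Step 1 we have $V\in\{0,\dots,m\}$, so there are at most $m+1$ passes. A pass makes at most $n$ sideway moves and uses at most $2n+1$ gradients.

It remains to show that the output is feasible. At the start of Step 2, draw all potential new values $r\in(-1,1)^n$ in advance. Consider the restrictions of all $\partial_iV$ to all faces through the current vertex. There are finitely many, so almost surely each is either the zero polynomial or nonzero at $r$. Hence a coordinate $i$ is freed only if $\partial_iV$ vanishes on the whole current face. If $V$ is constant on that face, it is then constant on the enlarged face. Feasibility follows by induction.

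For the deterministic version, use Lemma 1 to free coordinates whose derivative vanishes on the current face, until none is left. The remaining derivatives are at most $n$ nonzero polynomials in the free variables. Fix those variables one at a time to values in $\{j/(n+1):0\le j\le n\}$. A nonzero polynomial $A+x_iB$ becomes zero for at most one value of $x_i$. So some value keeps all of them nonzero, and Lemma 1 finds it. Then continue with Step 3. ∎

**Corollary 1.**

1. *Certified points are dense in the set of local minima.*
2. *Unless P = NP, no polynomial-time transformation turns every `CNF` formula into an equisatisfiable unweighted formula all of whose local minima are global.*
3. *Finding a local minimum of a weighted formula is PLS-complete.*

The second statement limits what the transformations of [3] can achieve in the worst case.

## 5 How Far Away Is an Exit?

Exits can be large. The clauses $\neg x_1\vee\dots\vee\neg x_{i-1}\vee x_i$, for $i\in[n]$, give $V=1-y_1\cdots y_n$ at the all-`False` point. The only exit is $[n]$.

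Lemma 2 shows that every exit nevertheless lies close to a set that can be read from the formula. It is a variant of the fact, going back to Barrington, Straubing and Thérien [11], that a conjunction is not a short sum of characters. Here we must also allow factors that vanish at $a$.

**Lemma 2 (Locating Exits).** *Let $q\ge2$. Let $\Lambda$ be a set of nonzero complex affine functions of one variable, with $1\in\Lambda$, such that at each of $\pm1$ at most $q$ of them are nonzero. Suppose*
$$V(x)-V(a)=\sum_{j=1}^M\alpha_j\prod_{i=1}^n\lambda_{ij}(x_i),\qquad\lambda_{ij}\in\Lambda,$$
*and let $P_j=\{i\in I:\lambda_{ij}(a_i)=0\}$. Then for every exit $T$ of $a$ there is a $j$ with*
$$P_j\subseteq T\quad\text{and}\quad|T\setminus P_j|\le\frac{\log M}{\log\frac q{q-1}}.$$

*Proof.* Restrict to $\Phi_a(T)$, and fix $x_J$ so that $\gamma=g_T(x_J)\ne0$. The terms with $P_j\not\subseteq T$ vanish, so (1) becomes
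$$\gamma\,y^T=\sum_{j:\,P_j\subseteq T}\alpha'_j\prod_{i\in T}\lambda_{ij}(x_i).$$

Independently for each $i\in T$, choose $\mu_i$ uniformly among the members of $\Lambda$ that are nonzero at $a_i$. Since $y_i$ vanishes at $a_i$, the pair $y_i,\mu_i$ is a basis of the affine functions of $x_i$. Define a linear functional $L_i$ by $L_i(y_i)=1$ and $L_i(\mu_i)=0$.

Apply $\bigotimes_{i\in T}L_i$ to the identity. The left side gives $\gamma\ne0$, so for every choice some term on the right survives. Term $j$ is killed if $\mu_i=\lambda_{ij}$ for some $i\in T\setminus P_j$. The union bound gives
$$1\le\sum_{j:\,P_j\subseteq T}(1-1/q)^{|T\setminus P_j|},$$
and one summand is at least $1/M$. ∎

**Theorem 3 (Recognizing).**

1. *For weighted formulas with only `CNF` and `NAE` clauses, or with only `XOR` clauses, `LocalMin` can be decided in time $n^{\log m}N^{O(1)}$.*
2. *Under SETH, time $n^{(1-\varepsilon)\log m}N^{O(1)}$ is impossible for every $\varepsilon>0$. This holds for each of the three types alone, for unweighted formulas and Boolean points.*
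3. *For weighted formulas mixing the three types, time $n^{1.71\log m}N^{O(1)}$ suffices. Under SETH, time $n^{1.08\log m}N^{O(1)}$ does not.*
4. *For unweighted `CARD` formulas, `LocalMin` is coNP-complete, even if only one clause has more than two literals.*

By the third statement, mixing types in weighted formulas is strictly harder under SETH than using any one of them.

One may hope that a randomly started solver never meets the hard points. Proposition 1 shows that a few short clauses lead PGD to them. It applies to all our unweighted hard instances, since their gradient at the given point is zero.

**Proposition 1 (Reaching a Corner).** *Let $a$ be a Boolean point of an unweighted formula at which no single flip decreases $V$. Let $K\ge8m+64(n+1)$. One can add $K$ variables and $K(n+1)$ `CNF` clauses of length at most two, and extend $a$ to a point $a'$, so that:*

1. *$a'$ is a local minimum if and only if $a$ is.*
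2. *For every step size $\eta>0$, PGD from a uniform point reaches $a'$ within $\lceil2/\eta\rceil$ steps and stays there, with probability at least $1-e^{-K/8}$.*

## 6 A Trichotomy for Symmetric Constraints

**Definition 3 (Language).** A *language* $\Gamma$ is a set of words closed under taking contiguous subwords, reversal and complementation. These operations correspond to fixing variables, negating all literals and negating the clause. Let $p_\Gamma(k)$ be the number of non-constant words of length $k+1$ in $\Gamma$.

If $p_\Gamma(k)=0$ for some $k\ge1$, then the same holds for all larger $k$. So exactly one of the following cases occurs.

**Theorem 4 (Trichotomy).** *Consider `LocalMin` for formulas whose words lie in $\Gamma$.*

1. *If $p_\Gamma$ is eventually zero, the problem is in P.*
2. *If $p_\Gamma(k)$ is positive and bounded for $k\ge1$, the problem can be solved in time $N^{O(\log N)}$. Under ETH it cannot be solved in time $N^{o(\log N)}$.*
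3. *If $p_\Gamma$ is unbounded, the problem is coNP-complete.*

*The upper bounds allow weights, and the lower bounds do not need them.*

The reductions use at most three words of $\Gamma$, which depend only on the numerical parameters of the instance. The lower bounds hold as written when these words can be computed in time polynomial in their length, as they can for all the examples below. An arbitrary $\Gamma$ may be undecidable. In that generality the words are supplied as advice, and ETH and hardness are meant non-uniformly.

The second case includes the languages generated by `CNF`, `XOR`, `NAE`, at-most-one and exactly-one constraints, congruences to a fixed modulus, and finite unions of these. Under ETH, these problems are neither in P nor coNP-hard. In this they resemble computing the VC dimension [12]. The third case includes `CARD` and exactly-$k$ constraints with $k$ unrestricted.

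## 7 Conclusion and Future Directions

Exact local minima of the `FourierSAT` objective can be found in polynomial time from first derivatives alone. The complexity of recognizing them is determined by counting the available constraints. Two questions remain open.

- **Mixed formulas.** For weighted mixtures of `CNF` and `XOR`, we place the leading constant of the exponent only between $1.08$ and $1.71$.
- **Finite precision.** Algorithm 1 uses exact arithmetic, and nonzero derivatives can be exponentially small. We have not evaluated a floating-point version.

## Appendix

### Proof of Lemma 1

Both $V$ minus a constant and $\partial_iV=\frac12(V_{i\gets1}-V_{i\gets-1})$ are rational combinations of $O(m)$ violation polynomials of symmetric clauses. After the substitution, such a combination $g$ is zero if and only if $\mathbb E[g^2]=0$, where the free variables are uniform in $\{\pm1\}$.

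Expand the square. The term for clauses $c,c'$ is the probability that $X$ violates $c$ and $X'$ violates $c'$, where the pairs $(X_i,X_i')\in\{\pm1\}^2$ are independent over $i$. For a free variable, $X_i=X_i'$ is uniform. For a fixed variable, $X_i$ and $X_i'$ are independent, with mean equal to the fixed value. Dynamic programming over the variables, with one counter of true literals for each of the two clauses, computes this probability exactly. The same method evaluates $V$ and $\nabla V$. ∎

### Proof of Corollary 1

1. Let $a$ be a local minimum. The empty set cannot be an uphill exit, so it is flat. Take a maximal flat set $T$. For $i\in I\setminus T$, the derivative $\partial_iV$ is not identically zero on $\Phi_a(T)$, since otherwise $T\cup\{i\}$ would be flat. So the relative interior of this face contains points $b$, arbitrarily near $a$, at which none of these derivatives vanishes. As $V(b)=V(a)$, every such $b$ close enough to $a$ is a local minimum. Its derivatives therefore have the signs required by Definition 2.

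2. Theorem 2 would compute the minimum of $V$ for the new formula, which is zero exactly when the formula is satisfiable.

3. For membership, let the neighbor of a Boolean point be the better Boolean point obtained by one deterministic pass followed by rounding, if the pass improves. Otherwise the pass returns a certified point.

   For hardness, we use that finding a weighted cut that no single flip improves is PLS-complete [13]. Write the edges as `XOR` clauses, double their weights, and add a unit clause of weight one on each variable. Every flip now changes $V$ by an odd integer. So all feasible points, and hence all local minima, are Boolean. A flip that improves the cut lowers $V$ by at least $2-1$, so each local minimum gives a locally optimal cut. ∎

### A Reduction from Satisfiability

The lower bounds use the split-and-list technique, as in [14]. We identify a Boolean point with its set $S$ of true variables, and take $a$ to be the all-`False` point. For a word $w$, write
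$$\Delta^\ell w(s)=\sum_{j=0}^\ell(-1)^{\ell-j}\binom\ell jw_{s+j}.$$

**Lemma 3.** *Let $\varphi$ be a `CNF` formula with $\nu$ variables and $\mu$ clauses. Let $2\le\ell\le\nu$ and $n=\ell\,2^{\lceil\nu/\ell\rceil}$. Let $w$ be a word of length $n+1$ with $\delta=\Delta^\ell w(0)\ne0$. One can construct a formula with $n$ variables and at most $(2\mu+1)2^\ell$ clauses for which $a$ is a local minimum if and only if $\varphi$ is unsatisfiable. Its words are prefixes of $w$ or of its complement.*

*Proof.* Complementing $w$ if necessary, assume $\delta>0$. For disjoint sets of variables $A=(A_1,\dots,A_\ell)$, put $A_L=\bigcup_{l\in L}A_l$ and
$$D_A(S)=\sum_{L\subseteq[\ell]}(-1)^{\ell-|L|}\,w_{|S\cap A_L|}.$$
Up to a constant, $D_A$ counts the violations of $2^\ell$ clauses, with complemented words for the negative terms. If $S$ misses some $A_l$, the terms cancel in pairs and $D_A(S)=0$. If $S$ meets each $A_l$ exactly once, then $D_A(S)=\delta$.

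Pad $\varphi$ with dummy variables and split its variables into $\ell$ groups of size $\lceil\nu/\ell\rceil$. Let the block $B_l$ contain one new variable for each assignment to group $l$. For a clause $c$ of $\varphi$, let $A_l^c\subseteq B_l$ consist of the assignments that make no literal of $c$ true. Take the formula with
$$V(S)-V(\emptyset)=-D_B(S)+2\sum_cD_{A^c}(S).\tag{2}$$

This is zero whenever $S$ misses a block. A *transversal*, that is, a set with one element in each block, encodes an assignment of $\varphi$. If that assignment violates $u$ clauses, then (2) equals $\delta(2u-1)\ne0$. Every set meeting all blocks contains a transversal. Hence the exits are exactly the transversals, and one fails to be uphill exactly when $u=0$. Apply Theorem 1. ∎

### Proof of Theorem 3

**Upper bounds.** Apply Lemma 2 with the following parameters.

| Clauses | $\Lambda$ | $q$ | $M$ at most |
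|---|---|---|---|
| `CNF` and `NAE` | $1,\ 1+x,\ 1-x$ | 2 | $2m+1$ |
| `XOR` | $1,\ x$ | 2 | $m+1$ |
| all three | $1,\ x,\ 1+x,\ 1-x$ | 3 | $2m+1$ |

If $d$ is the bound in Lemma 2, there are at most $M(n+1)^d$ candidate sets. For each one, use Lemma 1 to check whether it is an exit that is not uphill. Since $1/\log(3/2)<1.71$, this gives the stated running times.

**Lower bound for one type.** Let $\varphi$ be a $k$-`CNF` formula with $k$ fixed, so that $\mu=\nu^{O(1)}$. We apply Lemma 3.

- For `XOR`, use an alternating word, for which $|\delta|=2^{\ell-1}$. A clause is complemented by negating one literal.
- For `CNF`, use $w=10\dots0$, for which $|\delta|=1$. The complement of $x_1\vee\dots\vee x_t$ has the same violation count as the $t$ clauses $x_1\vee\dots\vee x_{i-1}\vee\neg x_i$, $i\in[t]$. This multiplies the number of clauses by at most $n$.
- For `NAE`, start from the `CNF` instance, with $m_0$ clauses. Add a new variable $x_0$ to every clause and read the clause as `NAE`. Also add $m_0+1$ copies of $\texttt{NAE}(x_0,\neg x_0')$, with $x_0'$ new. Set both new variables to `False`. Each of them is then an uphill singleton exit, and the other exits and their values are unchanged.

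Take $\ell=\lceil\nu^{2/3}\rceil$. In all three cases,
$$\log n\le(1+o(1))\nu/\ell,\qquad\log m\le(1+o(1))\ell,\qquad N=2^{o(\nu)},$$
and the construction takes time $2^{o(\nu)}$. The excluded algorithm would solve $k$-SAT in time $2^{(1-\varepsilon+o(1))\nu}$ for every $k$.

**Lower bound for mixtures.** We shorten $D_A$ by interpolation, in the spirit of [15]. Let $\ell=3r$ with $r=\lceil\nu^{2/3}\rceil$, and consider
$$Q(\tau)=\prod_{l=1}^\ell(1-\tau s_l).$$
The coefficient of $\tau^\ell$ is $\pm s_1\cdots s_\ell$. By Hermite interpolation, it is a rational combination of the derivatives of $Q$ of orders $0,\dots,r$ at $\tau=0,1,2$. Each such derivative is a combination of products
$$\prod_{l\in U}s_l\prod_{l\notin U}(1-\tau s_l),\qquad|U|\le r.$$

For $l\in U$, substitute $s_l=1-(1-s_l)$ when $\tau\in\{0,1\}$, and $s_l=\frac12(1-(1-2s_l))$ when $\tau=2$. Expanding and clearing denominators gives
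$$\delta\,s_1\cdots s_\ell=\sum_{|L|\le r\text{ or }|L|\ge2r}\alpha_L\prod_{l\in L}(1-s_l)+\sum_{|L|\ge2r}\beta_L\prod_{l\in L}(1-2s_l).$$
Here $\delta>0$, and all coefficients are integers of $\ell^{O(1)}$ bits. There are at most $3\cdot2^{H\ell}$ terms, where $H<0.919$ is the binary entropy of $1/3$.

Define $D_A$ by replacing the first kind of product with the indicator of $S\cap A_L=\emptyset$, and the second with $(-1)^{|S\cap A_L|}$. Up to constants, these are weighted `CNF` and `XOR` clauses. Negative weights are removed by complementation as above. If $S$ meets each $A_l$ at most once, then $D_A(S)=\delta\prod_l|S\cap A_l|$.

Use this gadget in (2). For each pair $u,v$ in a common block, add the clause $\neg x_u\vee\neg x_v$, with weight exceeding the total weight used in (2). These pairs are uphill exits. The remaining exits are again the transversals, with the values computed in Lemma 3. Now $\log m\le(H+o(1))\ell$, and $1.08H<1$ gives the claim.

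**Cardinality constraints.** All clauses in Example 1 are cardinality constraints, and independent set is NP-hard. Membership in coNP was shown after Theorem 1. ∎

### Proof of Proposition 1

For each $l\in[K]$, add a variable $u_l$ and the clause $\neg u_l$. For each $i\in[n]$, also add the disjunction of $\neg u_l$ with the literal of $x_i$ that is true at $a$. With $z_l=(1-u_l)/2$ and $Z=\sum_lz_l$, the new polynomial is
$$V'=V+Z\Big(1+\sum_iy_i\Big).$$
Let $a'$ be the point $y=z=0$. Its exits are those of $a$ together with the new variables, which are uphill singletons. This proves the first statement.

PGD on $2V'$ with step $\eta$ is PGD on $V'$ in the coordinates $(y,z)\in[0,1]^{n+K}$ with step $h=\eta/2$. We have
$$\partial V'/\partial y_i\ge Z-m,\qquad1\le\partial V'/\partial z_l\le n+1.$$
By Hoeffding's inequality, initially $Z\ge K/4$ with probability at least $1-e^{-K/8}$. In that event, $Z\ge K/8$ at all times $0\le t\le1/(8(n+1)h)$. Each of these steps lowers every $y_i$ by at least $8(n+1)h$, or brings it to zero. Together they give $y=0$.

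At $y=0$ we have $\partial V'/\partial y_i\ge0$ by the hypothesis on $a$, so $y$ stays there. Each $z_l$ drops by at least $h$ per step until it is zero. Both processes finish within $\lceil1/h\rceil$ steps. ∎

### Proof of Theorem 4

**Case 1.** The degree of $V$ is bounded, so by (1) exits have bounded size. Check all such sets using Lemma 1.

**Case 2, upper bound.** We first prove a periodicity statement of Morse–Hedlund type [16]. Let $t$ bound the number of words of each length in $\Gamma$. The words of length $t+1$ do not span $\mathbb Q^{t+1}$. So there is a nonzero vector $(c_0,\dots,c_t)$ such that every $w_0\dots w_k\in\Gamma$ satisfies
$$\sum_{s=0}^tc_sw_{j+s}=0\qquad(0\le j\le k-t).$$

Let $v$ be the last index with $c_v\ne0$. For $v\le j\le k-t$, the letter $w_j$ is a fixed function of the preceding $v$ letters. A binary sequence generated by such a rule has preperiod and period at most $b=2^t$. Hence, with $p=b!$, the word agrees with a $p$-periodic sequence at all positions $b\le j\le k-b$.

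The violation indicator, as a function of the number $j$ of true literals, is therefore a combination of two kinds of functions.

- The functions $\omega^j$ with $\omega^p=1$. Each is a single product of factors $\frac{1+\omega}2\pm\frac{1-\omega}2x_i$.
- The indicators of $j=j_0$, with $j_0<b$ or $j_0>k-b$. Each is a sum of at most $n^b$ products of factors $(1\pm x_i)/2$.

So Lemma 2 applies with a fixed finite $\Lambda$ and $M=N^{O(1)}$. The sets $P_j$ are empty for the first kind and can be read off for the second. There are $N^{O(\log N)}$ candidate exits, and we check each of them.

**Case 2, lower bound.** Let $n\ge\ell$, and take a non-constant word $W_0\dots W_{2n}\in\Gamma$. Suppose $\Delta^\ell W$ vanished everywhere. Then $W$ would be a polynomial of degree less than $\ell$ taking one value at least $n+1$ times, and so would be constant. Hence $\Delta^\ell W(s)\ne0$ for some $0\le s\le2n-\ell$.

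If $s\le n$, let $w=W_s\dots W_{s+n}$. Otherwise let $w=W_{s+\ell}W_{s+\ell-1}\dots W_{s+\ell-n}$. In both cases $w\in\Gamma$ and $\Delta^\ell w(0)\ne0$.

Apply Lemma 3 to a 3-`CNF` formula with $\ell=\lceil\sqrt\nu\rceil$. Then $N=2^{O(\sqrt\nu)}$, so time $N^{o(\log N)}$ would be $2^{o(\nu)}$.

**Case 3.** Membership in coNP is already known. For hardness, take a graph on $n$ vertices and $3\le k\le n$. For some length, $\Gamma$ has more than $4^n$ words. Two of them share their first $n$ and their last $n$ letters. Let $s$ be the first position at which they differ, and cut both down to the positions $s-k,\dots,s-k+n$. This gives $w,w'\in\Gamma$ of length $n+1$ with
$$w_j=w'_j\ \ (j<k),\qquad w_k=0,\qquad w'_k=1,$$
after exchanging their names if necessary.

Place $w$ and the complement of $w'$ on all $n$ variables. Every non-constant binary word of length three has nonzero second difference, and $\Gamma$ contains such a word. Use it to place the gadget $D_{(\{u\},\{v\})}$ of Lemma 3 on each edge $uv$. If $e(S)$ is the number of edges inside $S$, then
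$$V(S)-V(\emptyset)=\delta\,e(S)+w_{|S|}-w'_{|S|},\qquad\delta>0.$$

As in Example 1, the exits are the edges, which are uphill, and the independent $k$-sets, which are not. By Theorem 1, the all-`False` point is a local minimum if and only if the graph has no independent $k$-set. ∎
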